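# Asynchronous Consensus ADMM under Equal Arrival Probabilities: Sharp Delay-Free Rates and Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous consensus ADMM lets a master proceed once $S$ of its $N$ workers have reported. Zhang and Kwok (2014) stated an $O(N\tau/(ST))$ rate for $T$ master iterations with maximum delay $\tau$. We improve this rate for closed convex objectives with a saddle point, assuming that all workers have the same arrival probability given the past.

Exchanging two steps of the master replaces the product $N\tau/S$ by $\min\{N/S,\tau\}$ and allows $\tau=\infty$. Without the exchange, the algorithm can diverge under the same assumption. When the arrivals are uniform $S$-subsets, we determine the exact leading worst-case constant for both orders.

We also give an accelerated method that still solves one subproblem per message. With exactly $S$ arrivals per iteration and a known horizon $T\ge16(N/S)\ln(eN)$, its rate is $O((N/S)^{2/3}/T)$. For uniform subsets, its rate is $O((1+N^{2/3}/S)/T)$.

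## 1. Introduction

Large data sets are commonly spread over many machines, and a model must then be trained without collecting them in one place. If machine $i$ holds the local objective $f_i$, the task is to minimize

$$f(x)=\sum_{i=1}^N f_i(x).\tag{1}$$

Giving every machine its own copy of the parameter leads to the consensus problem

$$\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad x_i=z,\quad i=1,\dots,N.\tag{2}$$

The alternating direction method of multipliers (ADMM) solves (2) with $N$ workers and a master (Boyd et al., 2011). Its synchronous form has an $O(1/T)$ ergodic rate (He & Yuan, 2012), but one slow worker holds up every iteration.

Zhang and Kwok (2014) relaxed the synchronization. Their master waits for only $S$ workers (the *partial barrier*), and serves every worker at least once in $\tau$ iterations (*bounded delay*). Their Theorem 4.2 assumes equal arrival probabilities and bounds the expected Lagrangian gap by

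$$\frac{N\tau}{2ST}\,R,\tag{3}$$

where $R$ is a squared initial distance defined in Section 4. The bound pays for the partial barrier and again for the delay, and it is void when $\tau=\infty$.

We read the equal-probability assumption conditionally on the past and obtain three results.

1. If the master replies *before* it updates $z$, the gap is at most $\min\{N/S,\tau\}R/T$. Arrival sets may have varying sizes and arbitrary correlations.
2. With the original order, (3) fails in this generality. For uniform $S$-subsets, however, the original order satisfies the bound $(N/S-\frac12)R/T$. For such arrivals, neither this constant nor the constant $N/S$ above can be lowered.
3. With exactly $S$ arrivals per iteration and $T\ge16(N/S)\ln(eN)$, a different master reduces $N/S$ to $O((N/S)^{2/3})$. For uniform subsets it reduces $N/S$ to $O(1+N^{2/3}/S)$. The work per message is unchanged.

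Section 2 discusses earlier work and Section 3 gives the algorithms. Section 4 states the rates, Section 5 gives the worst-case examples, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

### 2.1. Asynchronous ADMM

The randomized methods of Iutzeler et al. (2013) and Wei and Ozdaglar (2013) update a random group of nodes from *current* information. In the protocol of Zhang and Kwok, an arriving update was computed from the message that the worker received at its previous arrival.

Chang et al. (2016) analyze a variant of that protocol without probabilistic assumptions. They need smooth objectives and a proximal weight that grows with $\tau^2$, and they warn that small changes to the implementation can destroy convergence. ARock (Peng et al., 2016) uses a delay-dependent step size. DEGAS (Wu et al., 2023) has delay-free parameters, but assumes that the delays are independent of the updated blocks. This does not hold when each block belongs to one worker. Zhang and Jaillet (2025) obtain primal-dual rates in terms of average update periods for prescribed periodic schedules.

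### 2.2. Accelerated Finite-Sum Methods

With fresh queries, $\sqrt N$ is the optimal dependence on $N$ for randomized finite-sum methods at high accuracy, up to logarithms (Woodworth & Srebro, 2016; Allen-Zhu, 2017).

For stale replies and partitioned data, the closest work is by Glasgow and Wootters (2022). They study $S=1$ with memoryless arrivals and smooth, strongly convex objectives. With one function per worker, their accelerated iteration count has leading term $\tilde O(N^{3/4}\sqrt{L/\mu})$, where $L/\mu$ is the condition number. Under standard smoothing and regularization, this corresponds to $\tilde O(N^{3/4}/T)$ for our problem. It is the best published rate we know for this protocol, and Theorem 4.4 improves it to $O(N^{2/3}/T)$.

Two ideas used below appear in their paper. Their server also replies before it updates, and they observe that occasional short delays can speed up an asynchronous method.

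## 3. Proposed Asynchronous Algorithms

### 3.1. Master Clock and Arrivals

Let $N\ge2$. We index all variables by the master's iteration $k=0,1,\dots$. In iteration $k$, the master receives messages from a set $\Phi^k$ of at least $S$ workers and replies only to them. We call these workers *served*. If $\tau<\infty$, each worker is served at least once in any $\tau$ consecutive iterations. Throughout, $p=S/N$.

The initial data are a penalty $\beta>0$, a point $z^0$, and multipliers with $\sum_i\lambda_i^0=0$, for example $\lambda_i^0=0$.

### 3.2. Updating $x$ and $\lambda$ by the Worker

The worker is that of Zhang and Kwok. It holds a multiplier $\lambda_i^k$ and the last reply $\tilde z_i^k$, with $\tilde z_i^0=z^0$. Its pending update is

$$x_i^k=\arg\min_x\ f_i(x)+\langle\lambda_i^k,x\rangle+\frac\beta2\|x-\tilde z_i^k\|^2.\tag{4}$$

When served, it delivers $(x_i^k,\lambda_i^k)$, receives a vector $\zeta^k$, and sets

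$$\tilde z_i^{k+1}=\zeta^k,\qquad\lambda_i^{k+1}=\lambda_i^k+\beta(x_i^k-\zeta^k).\tag{5}$$

The variables of the other workers do not change.

### 3.3. Updating $z$ by the Master

**Algorithm 1.** Reply-first ADMM: the master.

1. Set $s_i^0=z^0+\lambda_i^0/\beta$ for all $i$.
2. For $k=0,1,\dots$:
   - Wait for the arrival set $\Phi^k$.
   - Send $\zeta^k=z^k$ to the workers in $\Phi^k$.
   - Set $s_i^{k+1}=x_i^k+\lambda_i^k/\beta$ for $i\in\Phi^k$, and $s_i^{k+1}=s_i^k$ otherwise.
   - Set $z^{k+1}=\frac1N\sum_i s_i^{k+1}$.

The algorithm of Zhang and Kwok sends $\zeta^k=z^{k+1}$ instead. We call it *update-first ADMM*.

### 3.4. Accelerating the Master

Now suppose that $|\Phi^k|=S$ for all $k$. The master keeps the multipliers itself and replies with a *job* $(w,\lambda_i,\rho)$. The worker computes

$$x_i(w)=\arg\min_x\ f_i(x)+\langle\lambda_i,x\rangle+\frac\rho2\|x-w\|^2\tag{6}$$

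and delivers the result when it is next served. This is a single subproblem of the form (4).

A *poll of $w$ with half-length $\ell$* lasts $2\ell$ iterations, during which every served worker receives the job $(w,\lambda_i,\rho)$. Let $B$ be the set of workers served in both halves. At the end of the poll, the master knows $x_i(w)$ for every $i\in B$. Write $\pi_\ell=1-(1-p)^\ell$.

Take $\kappa=1$ if the arrivals are uniform $S$-subsets, and $\kappa=S$ otherwise. For a horizon $T$, set

$$h=\Big\lceil\frac{(\kappa N^2)^{1/3}}S\Big\rceil,\quad H=\Big\lceil\frac NS\Big\rceil,\quad M=\Big\lfloor\frac Hh\Big\rfloor,\quad n=\Big\lfloor\frac T{8H}\Big\rfloor,\quad\rho=\frac{\beta M}6,$$

$$a_t=\frac t{72\rho},\qquad A_t=\sum_{j=1}^ta_j=\frac{t(t+1)}{144\rho}.$$

Since $\kappa\le N$, we have $h\le H$ and $M\ge1$.

**Algorithm 2.** Accelerated asynchronous method of multipliers: the master.

1. Start each worker on the job $(z^0,\lambda_i^0,\beta)$, whose solution is $x_i^0$. Set $v=z^0$ and $\lambda_i=\lambda_i^0$.
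2. For epochs $e=1,\dots,n$:
   - Set $y_0=v_0=v$.
   - For $t=1,\dots,M$, poll $w_t=(A_{t-1}y_{t-1}+a_tv_{t-1})/A_t$ with half-length $h$, and set
   $$g_t=-\frac1N\sum_{i=1}^N\lambda_i-\frac\rho{N\pi_h^2}\sum_{i\in B}\big(x_i(w_t)-w_t\big),$$
   $$v_t=v_{t-1}-a_tg_t,\qquad y_t=\frac{A_{t-1}y_{t-1}+a_tv_t}{A_t}.$$
   - Set $v=v_M$ and $y^e=y_M$. Poll $y^e$ with half-length $H$. Then add $\frac\rho2(x_i(y^e)-y^e)$ to $\lambda_i$ for each $i\in B$.
3. Set $\bar z=\frac1n\sum_ey^e$. In all remaining iterations, issue the job $(\bar z,\lambda_i^0,n\rho)$.
4. If every worker has received this job, the output is $\bar z$ together with the workers' solutions $\bar x_i$. Otherwise it is $\bar z=z^0$ and $\bar x_i=x_i^0$.

An epoch takes $2hM+2H\le4H$ iterations, so at least $T/2$ iterations remain for step 3.

### 3.5. Discussion

Algorithm 2 is an inexact proximal method of multipliers (Rockafellar, 1976). Its inner loop is the accelerated stochastic gradient method of Lan (2012). The multipliers act as control variates, much as stored gradients do in SVRG (Johnson & Zhang, 2013). Forming batches from fresh replies follows Tyurin and Richtárik (2023) and Attia et al. (2024).

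The exponent $2/3$ comes from a balance. For uniform arrivals, a short poll collects about $N(hp)^2$ replies. The proof shows that a batch of this size supports about as many accelerated steps. We choose $h$ so that these steps together take about $1/p$ iterations, the time needed to refresh a constant fraction of the multipliers.

## 4. Convergence Analysis

Each $f_i:\mathbb R^d\to(-\infty,\infty]$ is closed, proper and convex. We assume that (2) has a saddle point, meaning that $-\lambda_i^*\in\partial f_i(x^*)$ and $\sum_i\lambda_i^*=0$ for some $x^*$ and $\lambda_i^*$. Define

$$D_i(x)=f_i(x)-f_i(x^*)+\langle\lambda_i^*,x-x^*\rangle\ge0,$$

$$G=\sum_i\big[f_i(\bar x_i)-f_i(x^*)+\langle\lambda_i^*,\bar x_i-\bar z\rangle\big]=\sum_iD_i(\bar x_i),$$

$$R=\sum_i\Big[\beta\|z^0-x^*\|^2+\frac1\beta\|\lambda_i^0-\lambda_i^*\|^2\Big].$$

These are the gap and the initial distance in (3). For the two versions of ADMM, the outputs are $\bar x_i=\frac1T\sum_{k<T}x_i^k$ and $\bar z=\frac1T\sum_{k<T}z^k$. Let $\mathcal F_k$ be the history of $\Phi^0,\dots,\Phi^{k-1}$.

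**Assumption 4.1.** For every $k$, the probability $p_k=\Pr(i\in\Phi^k\mid\mathcal F_k)$ is the same for all $i$.

The value $p_k$ may depend on the history, and Algorithm 1 does not need to know it. Since $|\Phi^k|\ge S$, we have $p_k\ge p$. We call the barrier *exact* if $|\Phi^k|=S$ for all $k$, in which case $p_k=p$. We call the arrivals *uniform* if, given $\mathcal F_k$, the set $\Phi^k$ is a uniformly random $S$-subset.

**Theorem 4.2.** Under Assumption 4.1, for all $\beta>0$, $1\le\tau\le\infty$ and $T\ge1$, reply-first ADMM satisfies

$$\mathbb E\sum_{k=0}^\infty\sum_{i\in\Phi^k}D_i(x_i^k)\le R\qquad\text{and}\qquad\mathbb E\,G\le\min\Big\{\frac NS,\tau\Big\}\frac RT.\tag{7}$$

If the barrier is exact, then also

$$\beta\,\mathbb E\sum_i\|\bar x_i-\bar z\|^2\le45\Big(\frac N{ST}\Big)^2R.\tag{8}$$

This compares with (3) as follows.

- The bound (3) is $\frac12\max\{N/S,\tau\}$ times the bound (7). The delay condition can be dropped altogether.
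- The gap alone does not control the constraint violation, but (8) does. By the definition of $G$ and Cauchy–Schwarz, the expected absolute objective error then has order $N/(ST)$ as well.
- Zhang and Kwok weight a worker's updates equally, whereas we weight them by the time they are pending. The first inequality in (7) also covers equal weights on the delivered updates. It gives $\mathbb E\,G\le R/\lfloor T/\tau\rfloor$ for $T\ge\tau$.

The original order has a delay-free rate when the arrivals are uniform.

**Theorem 4.3.** With uniform arrivals, for all $\beta>0$ and $T\ge1$, update-first ADMM satisfies

$$\mathbb E\,G\le\Big(\frac NS-\frac12\Big)\frac RT.\tag{9}$$

For $S=N$, this is the synchronous bound $R/(2T)$. Section 5.1 shows that neither version of ADMM can improve on the factor $N/S$ in order. Algorithm 2 does improve on it.

**Theorem 4.4.** Suppose that Assumption 4.1 holds, the barrier is exact, and $T\ge16(N/S)\ln(eN)$. There is an absolute constant $C$ such that Algorithm 2 satisfies

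$$\mathbb E\,G\le C\,\frac hT\,R,\qquad\beta\,\mathbb E\sum_i\|\bar x_i-\bar z\|^2\le C\Big(\frac hT\Big)^2R.\tag{10}$$

Here $h=\lceil(N/S)^{2/3}\rceil$ in general, and $h=\lceil N^{2/3}/S\rceil$ for uniform arrivals.

**Corollary 4.5.** If in addition the arrivals are uniform and $S\ge N^{2/3}$, then $\mathbb E\,G\le CR/T$.

Thus a vanishing fraction of the workers per iteration suffices for the synchronous rate.

**Remark (scope of the assumption).** Independent, identically distributed exponential round-trip times give uniform arrivals when $\tau=\infty$. For finite $\tau$, Assumption 4.1 forces a full barrier whenever some worker reaches its deadline. Alternatively, the master can use only the first $S$ arrivals and have the others repeat their jobs. With exponential times, this restores uniform arrivals for every $\tau$, and the bounds for $\tau=\infty$ apply. We make no claim when only the unconditional arrival probabilities are equal.

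## 5. Worst-Case Examples

### 5.1. Linear Objectives on a Half-Line

Put $\eta=0$ for reply-first ADMM and $\eta=1$ for update-first ADMM.

**Proposition 5.1.** Suppose that Assumption 4.1 holds, the barrier is exact, and $T\ge2N/S$. For every $\beta>0$, there is a one-dimensional problem with $R>0$ on which

$$\mathbb E\,G\ge\Big(\frac NS-\frac\eta2\Big)\Big(1-\frac{8N}{ST}\Big)\frac RT.$$

Hence, for uniform arrivals, the worst-case value of $T\,\mathbb E\,G/R$ tends to exactly $N/S-\eta/2$ as $T\to\infty$.

### 5.2. Alternating Partial and Full Barriers

**Proposition 5.2.** There are $N$, $S=N/2$, a finite $\tau$, strongly convex scalar quadratics $f_i$, and independent arrival sets satisfying Assumption 4.1, with the following property. For update-first ADMM with $\beta=1$, $\mathbb E\,G$ is not bounded by any polynomial in $T$. This holds both for our averages and for those of Zhang and Kwok.

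The example has equal arrival probabilities in both the conditional and the unconditional sense. So (3) does not hold as stated. The mechanism is parametric resonance: the inertia of a slow oscillation depends on $|\Phi^k|$, and changing it periodically amplifies the oscillation. Reply-first ADMM satisfies (7) on the same example.

## 6. Conclusion

Under equal conditional arrival probabilities, replying before updating replaces the factor $N\tau/S$ by $\min\{N/S,\tau\}$ and prevents an instability of the original algorithm. For uniform arrivals, we determined the leading worst-case constants of both orders. With an exact barrier, acceleration lowers the exponent of $N$ to $2/3$ while keeping one subproblem per message.

We do not know whether $2/3$ is optimal for this protocol. The constants of Algorithm 2 are not optimized, and we have not measured wall-clock performance.

## Appendix A. Proofs of Theorems 4.2 and 4.3

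Every iterate is a function of finitely many arrival sets. It therefore takes finitely many values, and all expectations below exist.

**Normalization.** Replace $f_i$ by $D_i(x^*+\cdot)/\beta$, translate the primal variables by $-x^*$, and replace $\lambda_i$ by $(\lambda_i-\lambda_i^*)/\beta$. Both algorithms keep their form, while $G$ and $R$ are divided by $\beta$. We may thus assume that $\beta=1$, $x^*=0$, $\lambda_i^*=0$ and $f_i=D_i$.

We omit the index $k$ and write $+$ for $k+1$. By (5), $s_i=\tilde z_i+\lambda_i$ at all times. Also $\sum_i(z-s_i)=0$. Put

$$\Delta_i=x_i-\tilde z_i,\qquad e_i=\tfrac12\|\tilde z_i\|^2+\tfrac12\|\lambda_i\|^2,\qquad\delta=z^+-z=\frac1N\sum_{i\in\Phi}\Delta_i.$$

For $i\in\Phi$, we have $s_i^+=x_i+\lambda_i=s_i+\Delta_i$. Since $\tilde z_i-\lambda_i-x_i\in\partial f_i(x_i)$,

$$f_i(x_i)\le\langle\tilde z_i-\lambda_i-x_i,x_i\rangle=e_i-\tfrac12\|s_i^+\|^2-\tfrac12\|\Delta_i\|^2.$$

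Moreover, $\frac12\|s_i^+\|^2=e_i^++\langle\zeta,s_i^+-\zeta\rangle$. Summing over $\Phi$ gives

$$\sum_{i\in\Phi}\Big[f_i(x_i)+\tfrac12\|\Delta_i\|^2\Big]\le\sum_{i=1}^N(e_i-e_i^+)+Q,\qquad Q=\sum_{i\in\Phi}\langle\zeta,\zeta-s_i^+\rangle.\tag{11}$$

### A.1. Proof of Theorem 4.2

With $\zeta=z$,

$$Q=\sum_{i\in\Phi}\langle z,z-s_i\rangle-N\langle z,\delta\rangle=\sum_{i\in\Phi}\langle z,z-s_i\rangle+\frac N2\big(\|z\|^2-\|z^+\|^2+\|\delta\|^2\big).$$

The sum has conditional mean $p_k\langle z,\sum_i(z-s_i)\rangle=0$. By Cauchy–Schwarz, $N\|\delta\|^2\le\frac{|\Phi|}N\sum_{i\in\Phi}\|\Delta_i\|^2$. Let $V=\sum_ie_i+\frac N2\|z\|^2$. Taking expectations in (11) and summing over $k<T$,

$$\mathbb EV^T+\mathbb E\sum_{k<T}\sum_{i\in\Phi^k}\Big[f_i(x_i^k)+\frac12\Big(1-\frac{|\Phi^k|}N\Big)\|\Delta_i^k\|^2\Big]\le V^0\le R.\tag{12}$$

Letting $T\to\infty$ proves the first inequality in (7).

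As $x_i^k$ is $\mathcal F_k$-measurable, that inequality says $\mathbb E\sum_kp_k\sum_if_i(x_i^k)\le R$. Hence $\mathbb E\sum_k\sum_if_i(x_i^k)\le R/p$. If $\tau<\infty$, each update is pending for at most $\tau$ iterations and is then delivered, so the same sum is also at most $\tau R$. Jensen's inequality gives the second inequality in (7).

For (8), write $[u]=(\mathbb E\sum_i\|u_i\|^2)^{1/2}$ for a random tuple $(u_i)$. Let $d_k=[\Delta^k]$ and $b_k=[z^k-\tilde z^k]$. By (12),

$$p(1-p)\sum_{k<T}d_k^2\le2R,\qquad[\lambda^T]^2\le2R.$$

We have $z^+-\tilde z_i^+=\mathbf 1_{i\notin\Phi}(z-\tilde z_i)+\delta$ and $N\,\mathbb E\|\delta\|^2\le p^2d_k^2$. Therefore

$$b_{k+1}\le\sqrt{1-p}\;b_k+pd_k\le(1-p/2)b_k+pd_k.$$

Since $b_0=0$, Young's convolution inequality gives $\sum_{k<T}b_k^2\le4\sum_{k<T}d_k^2$. Thus $\sum_{k<T}[x^k-z^k]^2\le9\sum_{k<T}d_k^2$. Summing (5) yields

$$pT(\bar x_i-\bar z)=\lambda_i^T-\lambda_i^0-\sum_{k<T}(\mathbf 1_{i\in\Phi^k}-p)(x_i^k-z^k).$$

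The last term is a martingale, and its squared $[\cdot]$-norm is $p(1-p)\sum_{k<T}[x^k-z^k]^2\le18R$. So $pT[\bar x-\bar z]\le(\sqrt2+1+\sqrt{18})\sqrt R\le\sqrt{45R}$. ∎

### A.2. Proof of Theorem 4.3

With $\zeta=z^+$, we have $\sum_{i\in\Phi}(z^+-s_i^+)=\sum_{i\in\Phi}(z-s_i)-(N-S)\delta$. Using $\langle z^+,\delta\rangle\ge\frac12(\|z^+\|^2-\|z\|^2)$,

$$Q\le\Big\langle z+\delta,\sum_{i\in\Phi}(z-s_i)\Big\rangle+\frac{N-S}2\big(\|z\|^2-\|z^+\|^2\big).$$

The part of the inner product containing $z$ has conditional mean zero. Two distinct workers are served together with probability $p'=p(S-1)/(N-1)$. Since $\sum_i(z-s_i)=0$, the part containing $\delta$ has conditional mean

$$\frac{p-p'}N\sum_i\langle\Delta_i,z-s_i\rangle=\vartheta p\sum_i\langle\Delta_i,z-s_i\rangle,\qquad\vartheta=\frac{1-p}{N-1}.$$

Let $W=\frac12\sum_i\|s_i-z\|^2$. The mean minimizes the sum of squared distances, so $W^+\le\frac12\sum_i\|s_i^+-z\|^2$. Expanding the right side gives

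$$p\sum_i\langle\Delta_i,z-s_i\rangle\le\mathbb E\Big[W-W^++\frac12\sum_{i\in\Phi}\|\Delta_i\|^2\ \Big|\ \mathcal F_k\Big].$$

Put $V=\sum_ie_i+\vartheta W+\frac{N-S}2\|z\|^2$. As $\vartheta\le1$, (11) yields $p\sum_if_i(x_i)\le V-\mathbb E[V^+\mid\mathcal F_k]$. Since $\vartheta\le1-p$,

$$V^0=\Big(1-\frac p2\Big)N\|z^0\|^2+\frac{1+\vartheta}2\sum_i\|\lambda_i^0\|^2\le\Big(1-\frac p2\Big)R.$$

Summation and Jensen's inequality give (9). ∎

## Appendix B. Proof of Theorem 4.4

We return to the original variables.

**Lemma B.1.** Condition on the history at the start of a poll with half-length $\ell$. Let $\pi=\pi_\ell$, and let the vectors $c_i$ be determined by that history. Then $\Pr(i\in B)=\pi^2$ and

$$\mathbb E\Big\|\frac1{N\pi^2}\sum_{i\in B}c_i-\frac1N\sum_ic_i\Big\|^2\le\frac{2\kappa}{N^2\pi^2}\sum_i\|c_i\|^2.$$

*Proof.* In one iteration, any $\mathcal F_k$-measurable vectors $u_i$ satisfy

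$$\mathbb E\Big[\Big\|\sum_i(\mathbf 1_{i\in\Phi^k}-p)u_i\Big\|^2\ \Big|\ \mathcal F_k\Big]\le\kappa p\sum_i\|u_i\|^2.$$

For $\kappa=S$, this follows from $\|\sum_{i\in\Phi^k}u_i\|^2\le S\sum_{i\in\Phi^k}\|u_i\|^2$. For uniform arrivals, the left side equals $(p-p')\sum_i\|u_i\|^2-(p^2-p')\|\sum_iu_i\|^2$, and $p'\le p^2$.

Let $U_j$ be the set of workers not served in the first $j$ iterations of the poll, so that $\Pr(i\in U_j)=(1-p)^j$. The process $(1-p)^{\ell-j}\sum_{i\in U_j}c_i$, for $0\le j\le\ell$, is a martingale. Its $j$th increment has second moment at most $\kappa p(1-p)^{j-1}\sum_i\|c_i\|^2$. Hence the set $B_1$ served in the first half satisfies

$$\mathbb E\Big\|\sum_{i\in B_1}c_i-\pi\sum_ic_i\Big\|^2\le\kappa\pi\sum_i\|c_i\|^2.$$

Apply the same argument to the second half, conditionally on the first, with the vectors $\mathbf 1_{i\in B_1}c_i$. This gives $\Pr(i\in B)=\pi^2$ and

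$$\mathbb E\Big\|\sum_{i\in B}c_i-\pi\sum_{i\in B_1}c_i\Big\|^2\le\kappa\pi^2\sum_i\|c_i\|^2.$$

The two errors are orthogonal. So the variance of $\sum_{i\in B}c_i$ is at most $\kappa(\pi^3+\pi^2)\sum_i\|c_i\|^2$. ∎

**Step 1: the inner loop.** Fix an epoch and its multipliers. Let

$$\varphi_i(w)=\min_x\ f_i(x)+\langle\lambda_i,x-w\rangle+\frac\rho2\|x-w\|^2,\qquad\varphi=\frac1N\sum_i\varphi_i.$$

Put $r_i(w)=x_i(w)-w$ and $F^*=f(x^*)/N$. Each $\varphi_i$ is a Moreau envelope minus a linear function. It is therefore convex with $\rho$-Lipschitz gradient, and

$$\nabla\varphi_i(w)=-\lambda_i-\rho r_i(w)\in\partial f_i(x_i(w)).$$

The subgradient inequality for $f_i$ gives

$$\varphi_i(w)+\langle\nabla\varphi_i(w),x^*-w\rangle\le f_i(x^*)-\frac\rho2\|r_i(w)\|^2.\tag{13}$$

The last term will absorb the sampling error. Write

$$\delta_t=v_t-v_{t-1},\qquad\xi_t=g_t-\nabla\varphi(w_t),\qquad\nu_t=\frac1N\sum_i\|r_i(w_t)\|^2.$$

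Since $hp\le Hp\le2$, we have $\pi_h\ge hp/(1+hp)\ge hp/3$. Also $h^3\ge\kappa/(Np^3)$ and $M\le2/(hp)$. Hence $N\pi_h^2/\kappa\ge1/(9hp)\ge M/18$. By Lemma B.1, conditionally on the start of the poll,

$$\mathbb E\,\xi_t=0,\qquad a_t^2\,\mathbb E\|\xi_t\|^2\le\frac{36a_t^2\rho^2}M\nu_t\le\frac{a_t\rho}2\nu_t.\tag{14}$$

We have $y_t-w_t=a_t\delta_t/A_t$ and $\rho a_t^2\le A_t/2$. Smoothness therefore gives

$$A_t\varphi(y_t)\le A_t\varphi(w_t)+a_t\langle\nabla\varphi(w_t),\delta_t\rangle+\tfrac14\|\delta_t\|^2.$$

Convexity, (13) and the definition of $w_t$ give

$$A_t\varphi(w_t)\le A_{t-1}\varphi(y_{t-1})+a_tF^*+a_t\langle\nabla\varphi(w_t),v_{t-1}-x^*\rangle-\frac{a_t\rho}2\nu_t.$$

The update of $v_t$ gives

$$a_t\langle g_t,v_t-x^*\rangle=\tfrac12\|v_{t-1}-x^*\|^2-\tfrac12\|v_t-x^*\|^2-\tfrac12\|\delta_t\|^2.$$

Let $P_t=A_t(\varphi(y_t)-F^*)+\frac12\|v_t-x^*\|^2$. Combine the last three displays with $-a_t\langle\xi_t,\delta_t\rangle\le a_t^2\|\xi_t\|^2+\frac14\|\delta_t\|^2$ to obtain

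$$P_t-P_{t-1}\le-a_t\langle\xi_t,v_{t-1}-x^*\rangle+a_t^2\|\xi_t\|^2-\frac{a_t\rho}2\nu_t.$$

By (14), $\mathbb EP_M\le\mathbb EP_0$. That is,

$$\mathbb E[\varphi(y_M)-F^*]\le\frac1{2A_M}\mathbb E\big[\|v_0-x^*\|^2-\|v_M-x^*\|^2\big].\tag{15}$$

**Step 2: the multiplier update.** For every $i$, define $u_i^e=x_i(y^e)$ and $r_i^e=u_i^e-y^e$, whether or not worker $i$ computes them. Since $\sum_i\lambda_i^*=0$,

$$N(\varphi(y^e)-F^*)=\sum_i\Big[D_i(u_i^e)+\langle\lambda_i-\lambda_i^*,r_i^e\rangle+\frac\rho2\|r_i^e\|^2\Big].$$

Each multiplier is updated with conditional probability $q=\pi_H^2\ge(1-\exp(-1))^2>\frac13$. The expected increase of $\|\lambda_i-\lambda_i^*\|^2/(\rho q)$ is thus $\langle\lambda_i-\lambda_i^*,r_i^e\rangle+\frac\rho4\|r_i^e\|^2$. Let $\Psi_e$ be the value after epoch $e$ of

$$\Psi=\frac1{\rho q}\sum_i\|\lambda_i-\lambda_i^*\|^2+\frac N{2A_M}\|v-x^*\|^2.$$

Summing (15) over the epochs gives

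$$\mathbb E\Psi_n+\mathbb E\sum_{e=1}^n\sum_i\Big[D_i(u_i^e)+\frac\rho4\|r_i^e\|^2\Big]\le\Psi_0\le\frac{18R}M.\tag{16}$$

The last inequality uses $1/(\rho q)\le18/(\beta M)$ and $1/(2A_M)\le12\beta/M$.

**Step 3: averaging.** Let $\bar u_i=\frac1n\sum_eu_i^e$, and let $\bar z$ be as in step 3 of the algorithm. By (16), $\mathbb E\sum_iD_i(\bar u_i)\le\Psi_0/n$. Let $B^e$ be the set updated in epoch $e$, and let $\lambda_i^{\rm end}$ be the last multiplier. Then

$$qn(\bar u_i-\bar z)=\frac2\rho(\lambda_i^{\rm end}-\lambda_i^0)-\sum_e(\mathbf 1_{i\in B^e}-q)r_i^e.$$

We use the norm $[\cdot]$ of Appendix A.1. By (16), $[\lambda^{\rm end}-\lambda^0]\le2\sqrt{\rho q\Psi_0}$, and the martingale term has norm at most $2\sqrt{q\Psi_0/\rho}$. Therefore

$$[\bar u-\bar z]^2\le\frac{36\Psi_0}{q\rho n^2}\le\frac{108\Psi_0}{\rho n^2}.$$

**Step 4: the output.** Let $\hat x_i$ solve the final job, and put $\mu_i=\lambda_i^0-\lambda_i^*$. Compare the values of that subproblem at $\hat x_i$ and $\bar u_i$, and sum over $i$:

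$$\sum_i\Big[D_i(\hat x_i)+\langle\mu_i,\hat x_i-\bar z\rangle+\frac{n\rho}2\|\hat x_i-\bar z\|^2\Big]\le\sum_i\Big[D_i(\bar u_i)+\langle\mu_i,\bar u_i-\bar z\rangle+\frac{n\rho}2\|\bar u_i-\bar z\|^2\Big].$$

Apply Young's inequality to both inner products and use $\sum_i\|\mu_i\|^2\le\rho\Psi_0$. This gives

$$\mathbb E\sum_i\Big[D_i(\hat x_i)+\frac{n\rho}4\|\hat x_i-\bar z\|^2\Big]\le\frac{\Psi_0}n+\frac{3\Psi_0}{2n}+n\rho[\bar u-\bar z]^2\le\frac{2000R}{Mn}.\tag{17}$$

Since $T\ge16/p\ge8H$, we have $n\ge T/(16H)$. Also $M\ge H/(2h)$, so $Mn\ge T/(32h)$. As $n\rho=\beta Mn/6$, (17) proves both bounds in (10) for $(\hat x_i,\bar z)$. The quantities are nonnegative, so the bounds persist on the event that the algorithm outputs these points.

The complementary event has probability at most $N\exp(-pT/2)$. This is at most $16/T^2$, because $\exp(-pT/4)$ is bounded both by $N^{-4}$ and by $32N^2/T^2$. On that event, strong convexity of the initial subproblem and Young's inequality give

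$$\sum_i\Big[D_i(x_i^0)+\frac\beta2\|x_i^0-z^0\|^2\Big]\le\frac R2.$$

Its contribution to either bound in (10) is therefore at most $16R/T^2$. ∎

## Appendix C. Proofs for the Examples

### C.1. Proof of Proposition 5.1

By scaling, take $\beta=1$. Put $c=(2-\eta p)/(pT)\le1$. Let $f_i(x)=cx$ for $x\ge0$ and $f_i(x)=\infty$ otherwise. Take $z^0=1$ and $\lambda_i^0=\lambda_i^*=x^*=0$, so that $R=N$.

Write $Z_k=\mathbb Ez^k$, $m_k=\frac1N\sum_i\mathbb E\tilde z_i^k$ and $X_k=\frac1N\sum_i\mathbb Ex_i^k$. Since $x_i+\lambda_i\ge\tilde z_i-c$,

$$Z_{k+1}\ge(1-p)Z_k+p(m_k-c),\qquad m_{k+1}=(1-p)m_k+pZ_{k+\eta}.$$

Induction gives

$$Z_k\ge1-c-\frac kT,\qquad m_k\ge1-c-\frac kT+\frac{1/p-\eta}T.$$

Indeed, these inequalities hold at $k=0$, and their right sides satisfy the recursions with equality.

Also $Z_{k+1}-Z_k=p(X_k-m_k)$. Hence

$$\frac1T\sum_{k<T}X_k=\frac1T\sum_{k<T}m_k+\frac{Z_T-1}{pT}\ge\frac12-c-\frac{1+c}{pT}\ge\frac12-\frac4{pT}.$$

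Multiplying by $Nc$ proves the claim. ∎

### C.2. Proof of Proposition 5.2

**The instance.** Form two teams of $S$ workers each, and put $\theta=S^{-1/2}$. Each team has one worker of type 0 and $S-1$ workers of type 1. A worker of type $j$ has $f_i(x)=\frac12(c_j^{-1}-1)x^2$ with $0<c_j<1$, so that $x_i=c_j(2\tilde z_i-s_i)$.

Two phases alternate.

- For $L_1$ iterations, a fair coin selects the team to be served, independently each time.
- For $L_2$ iterations, both teams are served.

Assumption 4.1 holds with $p_k=\alpha\in\{\frac12,1\}$, and we may take $\tau=L_1+1$.

Members of a team share the same $\tilde z_i$. Let $m$ be the expected average of the $\tilde z_i$, and let $\sigma_j$ be the expected average of $s_i$ over type $j$. Then

$$\sigma_j^+=\sigma_j+\alpha\big(c_j(2m-\sigma_j)-m\big),\qquad m^+=(1-\alpha)m+\alpha\big((1-\theta^2)\sigma_1^++\theta^2\sigma_0^+\big).\tag{18}$$

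**An unstable eigenvalue.** First consider (18) at $(c_0,c_1)=(0,1)$. Within a phase, set

$$y=\theta\sigma_0,\qquad b=m-\sigma_1,\qquad w=m+(1-\alpha)\sigma_1,\qquad\gamma=\sqrt{2-\alpha}.$$

Direct substitution gives

$$b^+=(1-\alpha)^2b+O(\theta),\qquad w^+=w+\alpha\theta y+O(\theta^2),\qquad y^+=y-\alpha\theta\,\frac{w+(1-\alpha)b}{\gamma^2},$$

where the error terms are relative to the maximum norm of $(w,y,b)$.

Each step multiplies that norm by at most $1+O(\theta)$, so the state stays bounded for $O(1/\theta)$ steps. After $k$ steps, $b=O(4^{-k}+\theta)$, and its total effect on $y$ is $O(\theta)$. Up to a total error $O(\theta)$, the pair $(w,y)$ therefore follows Euler's scheme with step $\alpha\theta$ for

$$\dot w=y,\qquad\dot y=-w/\gamma^2.$$

Give each phase the length $\lfloor\pi\gamma/(2\alpha\theta)\rfloor$, a quarter of the period of this oscillator. As $\theta\to0$, the phase map converges to $(w,y,b)\mapsto(\gamma y,-w/\gamma,0)$. On the plane $b=0$, where $w=\gamma^2m$, this is $(m,y)\mapsto(y/\gamma,-\gamma m)$.

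The two phases have $\gamma=\sqrt{3/2}$ and $\gamma=1$. The limit of their composition thus has eigenvalues $-\sqrt{3/2}$, $-\sqrt{2/3}$ and $0$. Fix $S$ large, and then fix $c_0>0$ and $c_1<1$ close enough to $0$ and $1$. By continuity, the period map of (18) has a simple real eigenvalue below $-1$.

The period ends with $\alpha=1$, so a corresponding real eigenvector satisfies $m=(1-\theta^2)\sigma_1+\theta^2\sigma_0$. Hence $z^0=m$, with $\lambda_i^0=\sigma_j-m$ for type $j$, is an admissible start. From it, the state of (18) grows exponentially. Translating the variables and adding linear terms to the $f_i$ gives an equivalent instance with $z^0=0$ and $\lambda_i^0=0$.

**Divergence of the gap.** In the untranslated instance, $G$ is a positive definite quadratic form in $(\bar x_i)$. Suppose that $\mathbb E\,G$ is polynomially bounded in $T$. Then so is $\mathbb E|\bar x_i|$, and so is the expectation of the unnormalized sum defining $\bar x_i$, which has at most $T$ terms. The increments of this expectation are as follows.

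- For our average, they are $\mathbb Ex_i^k$.
- For equal weights on delivered updates, they are $p_k\mathbb Ex_i^k$.
- If the worker's index is shifted by one, as in the formula of Zhang and Kwok, they are $p_k\mathbb E\check x_i^k$. Here $\check x_i^k$ is the last delivered update, and $\mathbb E\check x_i^{k+1}=(1-p_k)\mathbb E\check x_i^k+p_k\mathbb Ex_i^k$.

In each case, $\mathbb Ex_i^k$ is polynomially bounded, and hence so is $2m-\sigma_j$. But (18) can be written as

$$\sigma_j^+=(1-\alpha/2)\sigma_j+\alpha(c_j-\tfrac12)(2m-\sigma_j).$$

So $\sigma_0$, $\sigma_1$ and $m$ are polynomially bounded, which contradicts their exponential growth. ∎
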